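# AUC vs Accuracy: a Short Proof of Statistical Consistency and Discriminancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy and the area under the ROC curve (AUC) are two standard scores for a binary classifier. A theorem of Ling, Huang and Zhang states that, over all balanced ranked lists, AUC is statistically consistent with accuracy and more discriminating than it. In this paper, we give a complete proof in about a page. Consistency follows from one explicit injection. Discriminancy follows from one double count and the Cauchy–Schwarz inequality. The proof never uses balance, so it also gives the theorem for any class distribution and any fixed cutoff.

## 1 Introduction

A classifier that ranks its testing examples can be scored in two natural ways. Accuracy counts the examples that fall on the correct side of a cutoff, while AUC counts the positive–negative pairs that appear in the correct order. Ling, Huang and Zhang [Ling *et al.*, 2003] compared the two scores over all pairs of ranked lists, with classes of equal size and the cutoff in the middle. Their main result has two halves. The scores agree more often than they disagree (consistency), and AUC breaks more ties of accuracy than accuracy breaks ties of AUC (discriminancy).

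Their argument has five lemmas and treats the accuracy levels two at a time. For consistency, it finds the range of AUC at each level and splits into cases according to whether two ranges overlap. For discriminancy, it sums a quadratic inequality over all pairs of levels. The proofs of the overlapping case and of the quadratic inequality (their Lemma 5) are left out for lack of space.

The framework was developed further in [Huang and Ling, 2005; 2007]. We have not consulted the full texts of these two papers, so our comparison is with the 2003 proof, the only one we know. In related work, Cortes and Mohri [Cortes and Mohri, 2003] computed the mean and variance of AUC at a fixed error rate.

How much must one know about the joint distribution of the two scores? Very little, as it turns out. First, a single map turns every disagreeing pair of lists into an agreeing pair, so no ranges or cases are needed. Second, discriminancy does not need the joint distribution at all. With $n_1$ negative examples, accuracy has at most $n_1+1$ values, while no value of AUC is shared by more than a fraction $1/(n_1+1)$ of the lists. The number $1/(n_1+1)$ therefore lies between the two probabilities of a tie.

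Some ingredients come from earlier work. Reversing a list on each side of the cutoff is the device of Lemma 3(b) in [Ling *et al.*, 2003], and that paper also counts ties by sums of squares. Our double count is a combinatorial form of Newton's identity for complete symmetric functions [Macdonald, 1995, Section I.2]. For balanced lists, the bound it gives also follows from the classical fact that the $q$-Catalan number is a polynomial (see [Fürlinger and Hofbauer, 1985]). What we add is to reverse both lists of a pair at once, and to compare the two tie counts through $1/(n_1+1)$. No result of these works is assumed in the proof.

## 2 Criteria for Comparing Evaluation Measures

We first express both scores by integers, and then state the theorems.

### 2.1 AUC vs Accuracy

Fix $n_0\ge 1$ and $n_1\ge 1$, and put $n=n_0+n_1$. A *ranked list* is a word with $n_0$ pluses (positive examples) and $n_1$ minuses (negative examples). Its positions are numbered $1,\dots,n$ from left to right. Let $\Psi$ be the set of all ranked lists, and let $N=|\Psi|=\binom{n}{n_0}$.

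Fix also an integer cutoff $t$ with $0<t<n$. The first $t$ positions are classified as negative, and the others as positive. The setting of [Ling *et al.*, 2003] is the *balanced* case $n_0=n_1=t$.

For $a\in\Psi$, let $s(a)$ be the sum of the positions of the pluses, and let $k(a)$ be the number of pluses to the right of the cutoff. Then

$$AUC(a)=\frac{s(a)-n_0(n_0+1)/2}{n_0n_1},\qquad acc(a)=\frac{2k(a)+t-n_0}{n}. \tag{1}$$

The first formula [Hand and Till, 2001] is the definition of AUC used in [Ling *et al.*, 2003]. The second counts $k(a)$ true positives and $t-(n_0-k(a))$ true negatives. Thus AUC orders the lists exactly as $s$ does, and accuracy orders them exactly as $k$ does.

### 2.2 Statistical Consistency and Discriminancy

Consider the following sets of ordered pairs $(a,b)\in\Psi\times\Psi$:

$$\begin{aligned}
R&=\{(a,b)\mid AUC(a)>AUC(b),\ acc(a)>acc(b)\},\\
S&=\{(a,b)\mid AUC(a)<AUC(b),\ acc(a)>acc(b)\},\\
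P&=\{(a,b)\mid AUC(a)>AUC(b),\ acc(a)=acc(b)\},\\
Q&=\{(a,b)\mid AUC(a)=AUC(b),\ acc(a)>acc(b)\}.
\end{aligned}$$

**Definition 1 ([Ling *et al.*, 2003])** *The degree of consistency is $\mathbf C=|R|/(|R|+|S|)$. The degree of discriminancy is $\mathbf D=|P|/|Q|$, read as $\infty$ when $|P|>|Q|=0$. AUC is called statistically consistent and more discriminating than accuracy when $\mathbf C>0.5$ and $\mathbf D>1$.*

The two conditions give the two halves of the main result.

**Theorem 1** *$|R|>|S|$.*

**Theorem 2** *If $n\ge3$, then $|P|>|Q|$.*

The hypothesis $n\ge 3$ excludes only $n_0=n_1=1$. This exception is tacit in the original statement and cannot be avoided, since $P$ and $Q$ are then both empty.

## 3 Empirical Verification on Small Lists

Small balanced cases show how both arguments work. The proofs do not depend on this section.

With six examples, $S$ contains just one pair $(a,b)$, shown in Table 1. Reversing each half of each list gives a pair $(a^*,b^*)$ on which the two scores agree.

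| List | Left of cutoff | Right of cutoff | $k$ | $s$ |
|---|---|---|---|---|
| $a$ | + − − | + + − | 2 | 10 |
| $b$ | − + + | − − + | 1 | 11 |
| $a^*$ | − − + | − + + | 2 | 14 |
| $b^*$ | + + − | + − − | 1 | 7 |

Table 1: Reversal turns a disagreement into an agreement

Table 2 counts the ordered pairs, including those with $a=b$, on which each score is tied. In every row, $N^2/(n_1+1)$ lies between the two counts. Half their difference matches the values $|P|-|Q|=5-0$, $62-4$ and $762-52$ obtained from Table 6 of [Ling *et al.*, 2003].

| $n$ | Ties of AUC | $N^2/(n_1+1)$ | Ties of accuracy | Half the difference |
|---|---|---|---|---|
| 4 | 8 | 12 | 18 | 5 |
| 6 | 48 | 100 | 164 | 58 |
| 8 | 390 | 980 | 1810 | 710 |

Table 2: Numbers of ties for balanced lists

## 4 Formal Proof

We begin with consistency.

**Theorem 1** *$|R|>|S|$.*

**Proof:** Let $a^*$ be the list obtained from $a$ by reversing its first $t$ entries and, separately, its remaining entries. Then $a^{**}=a$ and $k(a^*)=k(a)$. Position $i$ moves to $t+1-i$ if $i\le t$, and to $n+t+1-i$ if $i>t$. Summing over the pluses gives

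$$s(a^*)=n\,k(a)+(t+1)n_0-s(a).$$

If $(a,b)\in S$, then $k(a)>k(b)$ and $s(b)>s(a)$, so

$$s(a^*)-s(b^*)=n\bigl(k(a)-k(b)\bigr)+\bigl(s(b)-s(a)\bigr)>n. \tag{2}$$

Hence $(a,b)\mapsto(a^*,b^*)$ is an injection from $S$ into $R$.

To see that it is not onto, take a list with a plus in position $t$ and a minus in position $t+1$. Swapping these two entries raises both $s$ and $k$ by exactly 1. The new list and the old one form a pair in $R$, which by (2) is not in the image. □

For discriminancy we need one lemma.

**Lemma 1** *At most $N/(n_1+1)$ lists have any given AUC.*

**Proof:** Call a word *short* if it has $n_1$ minuses and fewer than $n_0$ pluses, and let $W$ be the number of short words. In a short word or a list, the minuses delimit $n_1+1$ possibly empty runs of pluses. We call these *gaps* and number them $0,\dots,n_1$ from the left. For a short word $c$, let $c_j\in\Psi$ be the list obtained by putting all the missing pluses into gap $j$.

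A list with $x_j$ pluses in gap $j$ equals $c_j$ for exactly $x_j$ short words $c$, namely those obtained by deleting $1,2,\dots,x_j$ pluses from that gap. So every list arises from exactly $\sum_j x_j=n_0$ pairs $(c,j)$, and

$$n_0N=(n_1+1)W.$$

Passing from $c_j$ to $c_{j+1}$ moves a nonempty block of pluses to the right past a minus, which increases $s$. Each short word therefore produces a given AUC for at most one $j$. If $h$ lists have that AUC, it follows that $n_0h\le W=n_0N/(n_1+1)$. □

**Theorem 2** *If $n\ge3$, then $|P|>|Q|$.*

**Proof:** Group the lists by AUC into classes of sizes $h_1,h_2,\dots$, and by accuracy into classes of sizes $v_1,v_2,\dots$. Let $T$ be the number of pairs in $\Psi\times\Psi$ on which both scores are tied. Counting the pairs on which each score is tied gives

$$\sum_i h_i^2=T+2|Q|,\qquad \sum_j v_j^2=T+2|P|. \tag{3}$$

Accuracy is determined by the number of minuses to the right of the cutoff, so it has at most $n_1+1$ values. Lemma 1 and the Cauchy–Schwarz inequality give, respectively,

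$$\sum_i h_i^2\ \le\ \frac{N}{n_1+1}\sum_i h_i\ =\ \frac{\bigl(\sum_j v_j\bigr)^2}{n_1+1}\ \le\ \sum_j v_j^2. \tag{4}$$

If $n_0\ge2$, the first inequality is strict, because the class with AUC equal to 1 has size $1<N/(n_1+1)$. If $n_0=1$, the second is strict, because accuracy then has only $2<n_1+1$ values. By (3), $|P|>|Q|$. □

This completes the proof of the main result. As a by-product, we can decide the behaviour of $\mathbf D$ on long balanced lists, for which the experiments in [Ling *et al.*, 2003] suggested a limit near 19.

**Corollary 1** *If $n_0=n_1=t=m\ge2$, then $\mathbf D>\frac{3}{16}\sqrt m$. In particular, $\mathbf D\to\infty$ as $m\to\infty$.*

**Proof:** For a uniformly random list, $k$ is hypergeometric with mean $m/2$ and variance $m^2/(4(2m-1))\le m/4$. By Chebyshev's inequality, at least $3N/4$ lists satisfy $|k-m/2|<\sqrt m$. They lie in at most $2\sqrt m+1\le3\sqrt m$ accuracy classes, so Cauchy–Schwarz gives $\sum_j v_j^2\ge 3N^2/(16\sqrt m)$. Using $|P|>|Q|$, then (3) and (4), we obtain

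$$\mathbf D\ \ge\ \frac{T+2|P|}{T+2|Q|}\ =\ \frac{\sum_j v_j^2}{\sum_i h_i^2}\ \ge\ \frac{3(m+1)}{16\sqrt m}\ >\ \frac{3}{16}\sqrt m. \qquad\square$$

## 5 Conclusions

We have given a short, self-contained proof of the theorem of Ling, Huang and Zhang. Reversal on both sides of the cutoff sends disagreements to agreements, and the number $1/(n_1+1)$ separates the tie probabilities of the two scores. The same argument covers unbalanced classes, one of the two extensions proposed at the end of their paper. The other, to more than two classes, is not treated here.
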